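\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Feedback-Based Secrecy over Binary Symmetric Channels with a Public Forward Link: Capacity to Within a Constant Factor, and Exact Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amariucai and Wei showed that feedback over two independent binary symmetric channels, with crossover probability $\epsilon$ to the transmitter and $\delta$ to the eavesdropper, supports a secrecy rate of $Kc/(c+\ln 2)$ nats per channel use. Here $c$ is the forward capacity, $K=h(\epsilon+\delta-2\epsilon\delta)-h(\epsilon)$, and uses in both directions are counted. We study all interactive protocols with a fixed schedule when the forward channel is public, meaning that the eavesdropper sees its output. For all $\epsilon,\delta\in(0,1/2)$ and $c>0$, the secrecy capacity is within absolute constant factors of $Kc/(c+K+\epsilon(1-2\delta)^2)$. As $\epsilon\to0$ we determine it to within a factor $1+o(1)$, uniformly in $\delta$ and $c$. If $\epsilon<\delta$ and $c$ is below an explicit threshold, we determine the whole rate-equivocation region. For the model with four independent binary symmetric channels, we give an explicit open set of parameters on which feedback cannot improve on Wyner's secrecy capacity.
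\end{abstract}

\begin{IEEEkeywords}
Eavesdropper Channel, Secrecy Capacity, Binary Symmetric Channels, Feedback, Converse Theorems.
\end{IEEEkeywords}

\section{Introduction}

Over a one-way channel, Alice can send no secret message to Bob if the eavesdropper Eve has the less noisy channel \cite{wyner,ck}. Public discussion removes this obstacle when the noises are independent \cite{maurer,ac}. Suppose that Bob broadcasts bits to Alice and Eve over binary symmetric channels (BSCs) with crossover probabilities $\epsilon$ and $\delta$. With unlimited discussion, each bit yields
\[
K=h(\epsilon+\delta-2\epsilon\delta)-h(\epsilon)
\]
nats of secret key, where $h$ is the binary entropy function.

Amariucai and Wei \cite{aw} asked what remains of this rate when the discussion and the message share a forward channel of capacity $c$, and every channel use is counted. Their main result \cite[Theorem 7 and Corollary 8]{aw} is an achievable rate-equivocation region whose secrecy rate, in nats, is
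\begin{equation}\label{eq:aw}
\frac{Kc}{c+\ln2}.
\end{equation}
It holds however well Eve observes the forward channel. They noted that repeating the feedback bits sometimes helps, and they left open the problem of an upper bound for imperfect public channels.

Better rates follow from coding theorems for rate-limited key agreement \cite{cn,per,bps,as}. For instance, Slepian--Wolf reconciliation followed by a one-time pad achieves
\begin{equation}\label{eq:sw}
\frac{Kc}{c+K+h(\epsilon)}.
\end{equation}
When the terminals observe a given memoryless source, matching converses are known (see \cite[Proposition 4]{bps}). They do not apply here, because Bob may code his feedback and adapt it to what he receives.

Converses that allow such inputs appear in \cite{afjk,hy,as} and, in great generality, in \cite{gk}. In the present model they never fall below $K$ per feedback bit, however slow the public channel is. Combined with the capacity constraint of the forward channel, they give the upper bound
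\begin{equation}\label{eq:cut}
\frac{Kc}{c+K},
\end{equation}
in which reconciliation is free.

This paper finds the order of the true cost of reconciliation. Throughout, the schedule of forward and feedback transmissions is arbitrary but fixed in advance. In the first three results below, Eve sees the output of the forward channel.
\begin{itemize}
\item For all $\epsilon,\delta\in(0,1/2)$ and $c>0$, replacing $h(\epsilon)$ in (\ref{eq:sw}) by $\epsilon(1-2\delta)^2$ gives the secrecy capacity to within absolute constant factors. Each of (\ref{eq:aw}), (\ref{eq:sw}) and (\ref{eq:cut}) can miss the capacity by an unbounded factor.
\item As $\epsilon\to0$, we give an explicit expression whose ratio to the capacity tends to one, uniformly in $\delta$ and $c$.
\item For every $\epsilon<\delta$, we find the exact rate-equivocation region when $c$ is below an explicit threshold. If $\epsilon\le0.05$ and $\delta\ge0.4$, this covers every binary forward channel.
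\item When Eve instead has her own independent forward BSC, we give an explicit condition, valid on an open set of the four crossover probabilities, under which Wyner's scheme without feedback is optimal.
\end{itemize}
We do not determine the exact capacity for all parameters.

Our lower bounds come from particular choices in the coding theorems of \cite{wyner,cn}. One choice refines the repetition coding of \cite{aw}, and another covers a sparse set of errors as in \cite{lmw}. The main novelty lies in the converses, which measure how much Bob learns about Alice's channel noise. Their closest relatives are the bounds for the relay channel in \cite{lo,bwo,egn}, which also compare two conditionally independent outputs given a short description of one of them. We use a sequential coupling in the manner of Marton \cite{marton}, and the auxiliary receiver of Gohari and Anantharam \cite{ga}.

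Section \ref{sec:kernel} describes the model and states the main theorem. Sections \ref{sec:first} and \ref{sec:second} prove the converses for $\delta<\epsilon$ and $\epsilon<\delta$, respectively. Section \ref{sec:third} applies the second argument to the forward channel, and Section \ref{sec:concl} concludes. Two computations are deferred to the appendices.

\section{The Kernel}\label{sec:kernel}

\subsection{The Model and the Unscaled Rates}

Logarithms are natural. We write $\bar x=1-x$ and denote the binary relative entropy by $d(x\|y)$. We shall use the standard bounds
\begin{equation}\label{eq:d}
\frac{(x-y)^2}{2\max\{x,y\}}\le d(x\|y)\le\frac{(x-y)^2}{y\bar y}.
\end{equation}
Let $\epsilon,\delta\in(0,1/2)$, and put
\[
\rho=1-2\epsilon,\qquad\tau=1-2\delta,\qquad L=\ln\frac{\bar\epsilon}{\epsilon},\qquad
\phi(x)=\ln2-h\Big(\frac{1-x}{2}\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
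\]
Then $\phi'=\artanh$ and $K=\phi(\rho)-\phi(\rho\tau)$. Wyner's secrecy capacity of the feedback link is $C_w=\max\{\phi(\rho)-\phi(\tau),0\}$.

A protocol has $n=n_f+n_b$ slots, of which $n_f$ are forward slots and $n_b$ are feedback slots, in any fixed order. Alice holds a uniform message $M$. Alice and Bob have independent finite-valued private randomness $A_0$ and $B_0$. Each channel input is a function of everything its sender knows at the time.

In the $i$th feedback slot Bob sends a bit $X_i$. Alice receives $Y_i=X_i\oplus N_i$ and Eve receives $Z_i=X_i\oplus N_i'$. All noise bits are independent, with $\E N_i=\epsilon$ and $\E N_i'=\delta$. Boldface letters denote whole sequences.

The forward channel is a discrete memoryless channel of capacity $c>0$ (in \cite{aw}, a BSC), and $T$ denotes its output sequence. The final views of Alice and Bob are
\[
A=(M,A_0,\bY),\qquad B=(B_0,T).
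\]
Except in Section \ref{sec:third}, the forward channel is \emph{public}: Eve's view $\mathcal E$ consists of $\bZ$, $T$ and the forward inputs. The guarantee (\ref{eq:aw}) holds against this eavesdropper. Our lower bounds remain valid for any weaker forward observation, and our upper bounds use only that Eve knows $(\bZ,T)$.

\begin{defi}
A pair $(R,R_e)$ with $0\le R_e\le R$ is \emph{achievable} if there are protocols in which Bob recovers $M$ with error probability tending to zero, $\liminf H(M)/n\ge R$, and $\liminf H(M|\mathcal E)/n\ge R_e$. The set of achievable pairs is $\mathcal R$. The \emph{secrecy capacity} is $C=\max\{R:(R,R)\in\mathcal R\}$.
\end{defi}

In the notation of \cite{aw}, $R_e=Rd/H_s$. We need two known coding theorems.

\begin{thm}\label{thm:known}
(i) (\emph{From \cite[Theorem 2.6]{cn}}) Let Alice, Bob and Eve observe the components of i.i.d.\ finite-valued triples $(Y,X,Z)$, and let the finite-valued variable $V$ be generated from $Y$. One public message from Alice, of any rate above $I(V;Y)-I(V;X)$, suffices to agree on a secret key of any rate below $I(V;X)-I(V;Z)$.

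(ii) (\emph{From \cite{wyner,ck}}) Using only feedback slots, Bob can give Alice a secret key of any rate below $C_w$.
\end{thm}

Apply (i) to independent blocks of $m$ feedback slots, with any law for the input $X^m$ and with $V$ generated from $Y^m$. Since $V\to Y^m\to X^m\to Z^m$ is a Markov chain, the key rate and the discussion rate per feedback slot are
\begin{equation}\label{eq:kr}
k=\tfrac1mI(V;X^m|Z^m),\qquad r=\tfrac1mI(V;Y^m|X^m).
\end{equation}
We call these pairs $(k,r)$, together with $(C_w,0)$, the \emph{unscaled pairs}. Uniform input with $m=1$ and $V=Y$ gives $(K,h(\epsilon))$. The next result, proved in Appendix \ref{app:lower}, shows that almost all of $K$ can often be obtained with much less discussion.

\begin{prop}\label{prop:pairs}
(a) For each $\zeta\in(0,1)$ there is $b_\zeta<\infty$ such that, for all $\epsilon$ and $\delta$, some unscaled pair has $k\ge(1-\zeta)K$ and $r\le b_\zeta\epsilon\tau^2$.

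(b) Fix $\zeta\in(0,1/2)$. As $\epsilon\to0$, uniformly in $\delta$ and in $f\in[\zeta,1-\zeta]$, some unscaled pair has
\[
k\ge(1-o(1))fK,\qquad r\le(1+o(1))\,\epsilon\ln\frac1{1-f}.
\]
\end{prop}

\subsection{The Overall Region and the Secrecy Capacity}

\begin{prop}\label{prop:scale}
Every unscaled pair satisfies $C\ge kc/(c+k+r)$.
\end{prop}

\begin{IEEEproof}
Give the fraction $t=c/(c+k+r)$ of the slots to feedback. A channel code on the other slots carries any overall rate below $(1-t)c=t(k+r)$. Up to arbitrarily small losses, this accommodates the discussion, of rate $tr$, and a message of rate $tk$ encrypted with the key.
\end{IEEEproof}

For $0\le s\le c$, let $\mathcal T(s)$ be the triangle with vertices $(0,0)$, $(c,0)$ and $(s,s)$. If $s=c\mu/(1+\mu)$ with $\mu>0$, this triangle is described by $0\le R_e\le\min\{R,\mu(c-R)\}$. Let $C^+$ be the least $s$ with $\mathcal R\subseteq\mathcal T(s)$. Time sharing with unencrypted transmission gives
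\[
\mathcal T(C)\subseteq\mathcal R\subseteq\mathcal T(C^+),
\]
so bounds on $C$ and $C^+$ control the whole region.

The region of \cite{aw} is given by $R\le c\phi(\rho)/(c+\ln2)$ and $R_e\le cK/(c+\ln2)$. It already lies in the triangle obtained from the pair $(K,h(\epsilon))$, for which $\mu=K/(c+h(\epsilon))$.

Our converses are expressed through
\[
\Delta=I(\bN;M,B),
\]
which is what Bob learns about Alice's noise. Part (ii) below is the known dependence balance inequality \cite{ga,gk}; we include its short proof.

\begin{prop}\label{prop:tools}
Consider protocols whose error probability tends to zero.

(i) $H(M)+\Delta\le n_fc+o(n)$.

(ii) In each slot, let an auxiliary output $J$ be produced from the input $X$, jointly with the legitimate output $Y$, by a memoryless channel. Then the entropy of $M$ given all auxiliary outputs is at most $\sum_{\rm slots}\max_{P_X}I(X;Y|J)+o(n)$.

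(iii) If $\mu>0$ and all such protocols satisfy $H(M|\bZ,T)\le\mu(n_bc+\Delta)+o(n)$, then $C^+\le c\mu/(1+\mu)$.
\end{prop}

\begin{IEEEproof}
Fano's inequality gives $H(M|B)=o(n)$. Since $M$, $\bN$ and $B_0$ are independent,
\[
I(M;B)+\Delta=I(M,\bN;B)=\sum_jI(M,\bN;T_j|B_0,T^{j-1})\le n_fc.
\]
This proves (i).

For (ii), let $S$ and $S'$ be the views of the sender and the receiver before a slot, and let $U$ denote the earlier auxiliary outputs. Then
\[
I(S;S',Y|U,J)=I(S;S'|U)+I(X;Y,J|S',U)-I(X;J|U)\le I(S;S'|U)+I(X;Y|J,U),
\]
because $I(X;Y,J|S',U)\le I(X;Y,J|U)$. The initial views are independent. Summing over the slots therefore bounds $I(A;B|U)$, where $U$ now contains all auxiliary outputs. Finally, $H(M|U)\le I(A;B|U)+H(M|B)$.

For (iii), part (i) gives $n_bc+\Delta\le nc-H(M)+o(n)$, so $R_e\le\mu(c-R)$.
\end{IEEEproof}

Take the forward output itself as the auxiliary output in forward slots, and take $Z$ in feedback slots. The function $I(X;Y|Z)$ of $P_X$ is concave and symmetric, so its maximum is $K$. Thus (iii) applies with $\mu=K/c$, and $C^+$ is at most (\ref{eq:cut}).

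For $\epsilon<\delta$ define
\begin{equation}\label{eq:kappa}
\kappa(\epsilon,\delta)=\min_{\tau<\sigma\le\rho}\ \frac{4\sigma^2}{\rho L}\left[\frac{\sigma^2}{(1-\sigma^2)^2(\sigma^2-\tau^2)}+\frac1{1-\sigma^2}\right].
\end{equation}
The following is our main result.

\begin{thm}\label{thm:main}
Let the forward channel be public, with capacity $c>0$, and let $\epsilon,\delta\in(0,1/2)$.

(a) For each $\zeta\in(0,1)$, with $b_\zeta$ depending only on $\zeta$,
\[
(1-\zeta)\frac{Kc}{c+K+b_\zeta\epsilon\tau^2}\le C\le C^+\le\frac{Kc}{\max\{c+K,\ \epsilon\tau^2/18\}}\le\frac{19Kc}{c+K+\epsilon\tau^2}.
\]

(b) As $\epsilon\to0$, uniformly in $\delta$ and $c$, both $C$ and $C^+$ equal $(1+o(1))C_0$, where
\[
C_0=\max_{0<f<1}\frac{fKc}{c+fK+\epsilon\ln\frac1{1-f}}.
\]

(c) If $\epsilon<\delta$ and $c\le C_w/\kappa(\epsilon,\delta)$, then
\[
C=\frac{C_wc}{c+C_w}\qquad\text{and}\qquad\mathcal R=\mathcal T(C).
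\]
\end{thm}

\begin{IEEEproof}[Proof of the lower bounds]
For (a), combine Propositions \ref{prop:pairs}(a) and \ref{prop:scale}. For (c), use the pair $(C_w,0)$.

For (b), write $C_0=c\mu_0/(1+\mu_0)$, where
\begin{equation}\label{eq:mu0}
\mu_0=\max_{0<f<1}\frac{fK}{c+\epsilon\ln\frac1{1-f}}.
\end{equation}
Restricting $f$ to $[\zeta,1-\zeta]$ leaves a maximum of at least $(1-\zeta)\mu_0$. Indeed, a value $f>1-\zeta$ can be replaced by $1-\zeta$. For $f<\zeta$ the ratio is at most $\zeta K/(c+\epsilon\zeta)$, and $\ln\frac1{1-\zeta}\le\frac\zeta{1-\zeta}$, so $f$ can be replaced by $\zeta$. Proposition \ref{prop:pairs}(b) now gives $k/(c+r)\ge(1-\zeta-o(1))\mu_0$. Apply Proposition \ref{prop:scale} and let $\zeta\to0$.
\end{IEEEproof}

\section{The First Converse: Eve's Feedback Channel Less Noisy than Alice's}\label{sec:first}

Let $\delta<\epsilon$ and $\beta=(\epsilon-\delta)/\tau$. Eve's channel followed by a BSC with crossover probability $\beta$ has the same law as Alice's channel. If Alice's output were really produced in this way, no secrecy would be possible. We bound the equivocation by the distance from this situation, as seen by Bob.

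Let $\pi^0$ be the law of a pair of bits $(N,N')$ in which $N'$ has mean $\delta$ and $N$ is obtained from $N'$ through the BSC$(\beta)$. For $\nu\in[0,1]$ define
\[
\Gamma(\nu)=\min\{D(\pi\|\pi^0):\ \E_\pi N=\nu,\ \E_\pi N'=\delta\},\qquad G(\nu)=\Gamma(\nu)-d(\nu\|\epsilon),
\]
and let $\pi_\nu$ attain the minimum. For a protocol, put $\nu_i=\Pr(N_i=1|M,B,N^{i-1})$. Since the $N_i$ are i.i.d.,
\begin{equation}\label{eq:nu}
\E\nu_i=\epsilon,\qquad\sum_i\E\,d(\nu_i\|\epsilon)=\Delta.
\end{equation}

\begin{prop}\label{prop:couple}
If $\delta<\epsilon$ and the error probability tends to zero, then $H(M|\bZ,T)\le\sum_i\E\,G(\nu_i)+o(n)$.
\end{prop}

\begin{IEEEproof}
Bob's input sequence is a function $x(B_0,T)$. For each fixed $t$, let $Q_t$ be the law of $(B_0,\bY,\bZ)$ when $B_0$ has its prior law and $x(B_0,t)$ is sent over the feedback channels. Set
\[
D_Y=\E\ln\frac{P(\bY|M,T)}{Q_T(\bY)},\qquad D_Z=\E\ln\frac{P(\bZ|M,T)}{Q_T(\bZ)},
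\]
where $P$ and the expectations refer to the actual protocol.

Multiply the transition probabilities of all slots and sum over $(M,A_0)$. This gives $P(b_0,t,\mathbf y)=Q_t(b_0,\mathbf y)\psi(t,\mathbf y)$ for a function $\psi$ that does not involve $b_0$. Hence, with $\mathbf n=\mathbf y\oplus x(b_0,t)$,
\[
\frac{P(\mathbf y|t)}{Q_t(\mathbf y)}=\frac{P(b_0,\mathbf y|t)}{Q_t(b_0,\mathbf y)}=\frac{P(b_0|t)}{P(b_0)}\cdot\frac{\Pr(\bN=\mathbf n|b_0,t)}{\Pr(\bN=\mathbf n)}.
\]
Taking expected logarithms,
\begin{equation}\label{eq:DY}
D_Y=I(M;\bY|T)+I(B_0;T)+I(\bN;B).
\end{equation}
Given $T=t$, the channel from $B_0$ to $\bZ$ is the same under $P$ and $Q_t$, since Eve's noise does not affect the protocol. By data processing,
\begin{equation}\label{eq:DZ}
D_Z\le I(M;\bZ|T)+I(B_0;T).
\end{equation}

We next construct a coupling. Draw $(M,B)$ from its actual law. For $i=1,\dots,n_b$, compute $\nu_i$ from $(M,B,N^{i-1})$ and draw $(N_i,\tilde N_i)$ from $\pi_{\nu_i}$. Then $(M,B,\bN)$ has its actual law, while $\tilde\bN$ is i.i.d.\ with mean $\delta$ and independent of $(M,B)$. So $\tilde\bZ=\bX\oplus\tilde\bN$ has the same joint law with $(M,B)$ as $\bZ$.

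Let $W$ be the memoryless BSC$(\beta)$. It maps the $\bZ$-marginal of $Q_t$ to the $\bY$-marginal. Therefore
\begin{align*}
D_Y&\le D_Z+\E\,D\big(P_{\bY|\tilde\bZ,M,T}\,\big\|\,W(\cdot|\tilde\bZ)\big)\\
&\le D_Z+\E\,D\big(P_{\bY|\tilde\bZ,M,B}\,\big\|\,W(\cdot|\tilde\bZ)\big)\\
&=D_Z+\E\,D\big(P_{\bN,\tilde\bN|M,B}\,\big\|\,(\pi^0)^{\otimes n_b}\big)=D_Z+\sum_i\E\,\Gamma(\nu_i).
\end{align*}
The first inequality uses data processing and the chain rule, and the second uses convexity. Together with (\ref{eq:DY}) and (\ref{eq:DZ}), this yields
\[
H(M|\bZ,T)-H(M|\bY,T)\le\sum_i\E\,\Gamma(\nu_i)-I(\bN;B).
\]
Proposition \ref{prop:tools}(ii), with the legitimate outputs as auxiliary outputs, gives $H(M|\bY,T)=o(n)$. Also $I(\bN;B)\ge\Delta-H(M|B)$. The claim follows from (\ref{eq:nu}).
\end{IEEEproof}

The problem is now reduced to a function of one variable. The next estimates are proved in Appendix \ref{app:G}.

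\begin{prop}\label{prop:G}
(a) Suppose that $\eta=9K/(\epsilon\tau^2)$ is at most $1/2$. Then $\delta<\epsilon$, and $G(\nu)\le\frac\eta{1-\eta}d(\nu\|\epsilon)$ for all $\nu\in[0,1]$.

(b) Let $\epsilon\to0$. Uniformly over $\delta\le\epsilon/\sqrt L$ and over random variables $\nu\in[0,1]$ with mean $\epsilon$,
\[
\E\,G(\nu)\le(1+o(1))K(1-e^{-r/\epsilon}),\qquad\text{where }r=\E\,d(\nu\|\epsilon).
\]
\end{prop}

\begin{IEEEproof}[Proof of the upper bounds in Theorem \ref{thm:main}(a) and (b)]
If $\eta\le1/2$, Propositions \ref{prop:couple} and \ref{prop:G}(a) allow us to take $\mu=\eta/(1-\eta)$ in Proposition \ref{prop:tools}(iii). Hence $C^+\le\eta c$. If $\eta>1/2$, then $C^+\le c<2\eta c$. In both cases $C^+\le18Kc/(\epsilon\tau^2)$. Together with (\ref{eq:cut}), this proves (a).

For (b), first let $\delta\le\epsilon/\sqrt L$. We may assume $n_b>0$. Apply Proposition \ref{prop:G}(b) to $\nu_i$ with a uniformly random index $i$, so that $r=\Delta/n_b$. By (\ref{eq:mu0}), $K(1-e^{-r/\epsilon})\le\mu_0(c+r)$. Thus Proposition \ref{prop:tools}(iii) applies with $\mu=(1+o(1))\mu_0$.

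For the other values of $\delta$, note that
\begin{equation}\label{eq:Kasym}
K=\int_\epsilon^{\epsilon+\rho\delta}\ln\frac{\bar x}{x}\,dx=(1+o(1))\,\delta L\qquad\text{uniformly for }\delta\le\epsilon L.
\end{equation}
Since $K$ increases with $\delta$, we have $K\ge(1-o(1))\epsilon\sqrt L$ whenever $\delta>\epsilon/\sqrt L$. The choice $f=1-1/L$ then gives $C_0\ge(1-o(1))Kc/(c+K)$, and (\ref{eq:cut}) completes the proof.
\end{IEEEproof}

\textbf{Comparison with the earlier bounds}

Let $\delta=\epsilon^2$ and $c=\epsilon$, with $\epsilon\to0$. Theorem \ref{thm:main}(b) gives
\[
\frac CK\to\max_{x>0}\frac{1-e^{-x}}{1+x}\approx0.318.
\]
The rates (\ref{eq:aw}) and (\ref{eq:sw}) are asymptotic to $K\epsilon/\ln2$ and $K/L$, so both are smaller by unbounded factors. If instead $c=\epsilon^{3/2}$, then $C\sim K\sqrt\epsilon$, whereas the upper bound (\ref{eq:cut}) is asymptotic to $K$.

\section{The Second Converse: Alice's Feedback Channel Less Noisy than Eve's}\label{sec:second}

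Let $\epsilon<\delta$. Bob can now deliver $C_w$ nats of key per slot without any discussion. We show that each nat he learns about Alice's noise adds at most $\kappa=\kappa(\epsilon,\delta)$ nats of equivocation. When $\kappa c\le C_w$, a slot is therefore better spent on feedback than on reconciliation.

Let $\sigma$ attain the minimum in (\ref{eq:kappa}). Obtain $\bJ$ by passing $\bY$ through an independent BSC with crossover probability $(1-\sigma/\rho)/2$ and noise $\bN''$.

\begin{prop}\label{prop:compare}
Let $S$ be a finite-valued random variable that determines $\bX$, $M$ and $T$. Suppose that $(\bN',\bN'')$ is independent of $(S,\bN)$. Then
\[
I(M;\bJ|T)-I(M;\bZ|T)\le n_b[\phi(\sigma)-\phi(\tau)]+\kappa\,I(\bN;S).
\]
\end{prop}

\begin{IEEEproof}
Write $X_i$, $J_i$ and $Z_i$ as signs $\pm1$. Put $U_i=(T,J^{i-1},Z_{i+1}^{n_b})$ and $\Lambda_i(U)=H(Z_i|U)-H(J_i|U)$. Replacing $Z_i$ by $J_i$ one coordinate at a time, as in \cite{ck}, gives
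\begin{equation}\label{eq:tele}
I(M;\bJ|T)-I(M;\bZ|T)=\sum_i\big[\Lambda_i(M,U_i)-\Lambda_i(U_i)\big].
\end{equation}

Fix $i$, and let $U$ be either $U_i$ or $(M,U_i)$. Define
\[
x=\E[X_i|U],\qquad g=\E[X_iJ_i|X_i,U]-\sigma,\qquad\nu_i=\Pr(N_i=1|S,N^{i-1}).
\]
The pair $(X_i,U)$ is a function of $S$, $N^{i-1}$, $\bN'$ and $N''_1,\dots,N''_{i-1}$. Given these variables, $X_iJ_i$ has mean $(\sigma/\rho)(1-2\nu_i)$. Hence $g=(2\sigma/\rho)\E[\epsilon-\nu_i|X_i,U]$. The refined Pinsker inequality $d(\nu\|\epsilon)\ge(L/\rho)(\nu-\epsilon)^2$ of \cite{ow} gives
\begin{equation}\label{eq:g}
\E g=0,\qquad\E g^2\le\frac{4\sigma^2}{\rho L}\,\E\,d(\nu_i\|\epsilon).
\end{equation}

We have $\E[Z_i|U]=\tau x$ and $\E[J_i|U]=\sigma x+e$, where $e=\E[X_ig|U]$. Thus $\Lambda_i(U)=\E[\phi(\sigma x+e)-\phi(\tau x)]$. The remainder $\phi(\sigma x+e)-\phi(\sigma x)-e\artanh(\sigma x)$ is a binary relative entropy, so by (\ref{eq:d}) it lies between $0$ and $e^2/(1-\sigma^2)$. With $\Psi(x)=\phi(\sigma x)-\phi(\tau x)$, we obtain
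\begin{equation}\label{eq:rem}
0\le\Lambda_i(U)-\E\Psi(x)-\E[g\artanh(\sigma xX_i)]\le\frac{\E g^2}{1-\sigma^2}.
\end{equation}

Let $w=(\sigma^2-\tau^2)/2$ and $\ell=\sigma/(1-\sigma^2)$. The series for $\phi$ shows that
\[
wx^2\le\Psi(x)\le\Psi(1)-w(1-x^2).
\]
Moreover, $y\mapsto\artanh(\sigma y)$ is $\ell$-Lipschitz on $[-1,1]$. Since $\ell|xg|\le wx^2+\ell^2g^2/(4w)$, the left inequality in (\ref{eq:rem}) gives
\begin{equation}\label{eq:low}
\Lambda_i(U)\ge-\frac{\ell^2}{4w}\E g^2.
\end{equation}
In the other direction, we use $\E g=0$ and $\E[(1-xX_i)^2|U]=1-x^2$ to get
\[
\E[g\artanh(\sigma xX_i)]=\E\big[g\big(\artanh(\sigma xX_i)-\artanh\sigma\big)\big]\le w\,\E[1-x^2]+\frac{\ell^2}{4w}\E g^2.
\]
The right inequality in (\ref{eq:rem}) then gives
\begin{equation}\label{eq:up}
\Lambda_i(U)\le\Psi(1)+\Big(\frac{\ell^2}{4w}+\frac1{1-\sigma^2}\Big)\E g^2.
\end{equation}

Use (\ref{eq:up}) for $U=(M,U_i)$ and (\ref{eq:low}) for $U=U_i$, and apply (\ref{eq:g}) to each. The $i$th term of (\ref{eq:tele}) is then at most $\Psi(1)+\kappa\,\E\,d(\nu_i\|\epsilon)$. These expected divergences sum to $I(\bN;S)$.
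\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:main}(c)]
By concavity and symmetry, $\max_{P_X}I(X;Y|J)=\phi(\rho)-\phi(\sigma)$. Proposition \ref{prop:tools}(ii) gives
\[
H(M|\bJ,T)\le n_b[\phi(\rho)-\phi(\sigma)]+o(n).
\]
Add the inequality of Proposition \ref{prop:compare} with $S=(M,B)$. If $\kappa c\le C_w$, the result is
\[
H(M|\bZ,T)\le n_bC_w+\kappa\Delta+o(n)\le\frac{C_w}{c}(n_bc+\Delta)+o(n).
\]
Proposition \ref{prop:tools}(iii) now gives $C^+\le C_wc/(c+C_w)$.
\end{IEEEproof}

The optimal protocol here sends a key by Wyner coding and uses it as a one-time pad. It is a special case of the reversed scheme of \cite{aw}. The converse shows that no additional interaction helps.

\textbf{Some numerical values}

If $\epsilon\le0.05$ and $\delta\ge0.4$, the choice $\sigma^2=0.07$ gives $\kappa<0.4$, while $C_w>0.47$. Thus $C_w/\kappa>\ln2$, and Theorem \ref{thm:main}(c) applies to every binary forward channel. At $(\epsilon,\delta,c)=(0.05,0.4,0.1)$, the capacity is about $0.083$ nats and (\ref{eq:aw}) is about $0.060$ nats.

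\section{The Third Converse: The Reversed Argument}\label{sec:third}

In this section the forward channel is not public. Bob and Eve receive Alice's bits over BSCs with crossover probabilities $\epsilon_f$ and $\delta_f$. All four noises are independent, and Eve sees only her own outputs $\bZ_f$ and $\bZ$. When $\epsilon_f<\delta_f$, Wyner's scheme achieves $C_s=h(\delta_f)-h(\epsilon_f)$, and the mixed scheme of \cite{aw} sometimes does better. Exchanging the roles of the two links in Section \ref{sec:second} gives a condition under which no protocol does.

\begin{thm}\label{thm:four}
In the model with four independent BSCs, let $0<\epsilon_f<\delta_f<1/2$ and $\epsilon,\delta\in(0,1/2)$. The secrecy capacity is at most
\[
\max\big\{C_s,\ K+\kappa(\epsilon_f,\delta_f)\,(K+\phi(\tau))\big\}.
\]
In particular, it equals $C_s$ whenever the second term is at most $C_s$.
\end{thm}

\begin{IEEEproof}
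Let $\bN_f$ be Bob's noise, and let $\sigma$ be the minimizer for $\kappa_f=\kappa(\epsilon_f,\delta_f)$. Degrade Bob's output to $\bJ_f$ as in Section \ref{sec:second}. The proof of Proposition \ref{prop:compare} uses only the stated hypotheses and the laws of the noises. We may therefore apply it to the forward slots, with $S=(A,\bZ)$ and with $\bZ$ in the role of $T$:
\[
I(M;\bJ_f|\bZ)-I(M;\bZ_f|\bZ)\le n_f[\phi(\sigma)-\phi(1-2\delta_f)]+\kappa_fI(\bN_f;A,\bZ).
\]
Since $\bN_f$ is independent of $(M,A_0)$,
\[
I(\bN_f;A,\bZ)=\sum_iI(\bN_f;Y_i,Z_i|M,A_0,Y^{i-1},Z^{i-1})\le\sum_iI(X_i;Y_i,Z_i)\le n_b(K+\phi(\tau)).
\]
Proposition \ref{prop:tools}(ii), with auxiliary outputs $\bJ_f$ and $\bZ$, gives
\[
H(M|\bJ_f,\bZ)\le n_f[\phi(1-2\epsilon_f)-\phi(\sigma)]+n_bK+o(n).
\]
Combining these bounds, $H(M|\bZ_f,\bZ)\le n_fC_s+n_b[K+\kappa_f(K+\phi(\tau))]+o(n)$.
\end{IEEEproof}

For example, $K+\phi(\tau)\le\ln2$, so the capacity equals $C_s$ whenever $\epsilon_f\le0.05$, $\delta_f\ge0.4$ and $K\le0.19$.

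The condition is close to necessary when $\kappa_f$ is small. If a small fraction $t$ of the slots carries uniform feedback bits, the separation scheme of \cite{per} achieves the secrecy rate
\[
\min\{(1-t)c-th(\epsilon),\ (1-t)C_s+tK\},\qquad c=\ln2-h(\epsilon_f).
\]
So feedback helps whenever $K>C_s$. By (\ref{eq:kappa}), $\kappa_f\to0$ when $\epsilon_f\to0$ with $\delta_f$ fixed, and when $\delta_f\to1/2$ with $\epsilon_f$ fixed.

\section{Conclusions}\label{sec:concl}

With a public forward channel, the constant $\ln2$ in the rate of \cite{aw} should be replaced by $K+\epsilon(1-2\delta)^2$. The resulting expression is the secrecy capacity up to absolute constant factors. Table \ref{tab} lists the cases in which more is proved.

\begin{table}[h]
\caption{Secrecy capacity for protocols with a fixed schedule.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
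\hline
Forward link & Channel conditions & Secrecy capacity\\
\hline\hline
Public & all $\epsilon,\delta\in(0,1/2)$, $c>0$ & $Kc/(c+K+\epsilon\tau^2)$, up to constant factors\\
\hline
Public & $\epsilon\to0$, any $\delta$ and $c$ & $(1+o(1))C_0$\\
\hline
Public & $\epsilon<\delta$, $\ c\le C_w/\kappa(\epsilon,\delta)$ & $C_wc/(c+C_w)$\\
\hline
Independent BSCs & $\epsilon_f<\delta_f$, $\ K+\kappa_f(K+\phi(\tau))\le C_s$ & $C_s$\\
\hline
\end{tabular}
\end{table}

The exact capacity for general parameters remains open, and the threshold in Theorem \ref{thm:main}(c) is only a sufficient condition. We also do not know whether the upper bounds of Theorem \ref{thm:main} persist when Eve sees the input of a noisy forward channel but not its output.

\appendices

\section{The Unscaled Pairs}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:pairs}(b)}

If $\delta>\epsilon L$, use $(C_w,0)$. Here $h(\epsilon)=o(h(\delta))$ and $K\le h(\delta)$, so $C_w=h(\delta)-h(\epsilon)\ge(1-o(1))K$.

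If $\delta\le\epsilon L$, take $m=1$ and let $X$ have mean $p=L^{-2}$. When $Y=0$, let $V=0$ with probability $f$. In all other cases let $V=1$. Thus Alice marks a fraction $f$ of the positions where she received a zero. By concavity of $h$,
\[
I(V;Y|X=0)=h(f\bar\epsilon)-\bar\epsilon h(f)\le\epsilon[h(f)-fh'(f)]=\epsilon\ln\frac1{1-f}.
\]
The case $X=1$ contributes at most $ph(\epsilon)=o(\epsilon)$. This proves the bound on $r$.

Next,
\[
q:=\Pr(V=0|Z=1)\le\epsilon+\Pr(X=0|Z=1)\le\epsilon+\frac{\delta}{p\bar\delta}\le3\epsilon L^3.
\]
Express $I(V;X|Z)$ as an average of relative entropies, and keep only the term $(X,Z)=(0,1)$. This gives
\[
k\ge\bar p\,\delta\,d(f\bar\epsilon\|q)\ge\bar p\,\delta\Big(f\bar\epsilon\ln\frac1q-\ln2\Big)\ge(1-o(1))f\delta L.
\]
Now apply (\ref{eq:Kasym}).\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:pairs}(a)}

It suffices, for each $\zeta\in(0,1/5)$, to obtain $k\ge(1-5\zeta)K$ with $r/(\epsilon\tau^2)$ bounded in terms of $\zeta$.

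The preceding proof with $f=1-\zeta$ does this for all $\epsilon$ below some $\epsilon_0(\zeta)>0$. Indeed, either $r=0$, or $\delta\le\epsilon L$, in which case $\tau\ge1/2$ and $r\le2\epsilon\ln(1/\zeta)$. For $\epsilon\ge\epsilon_0$ it is enough to bound $r/\tau^2$. There are three cases.

If $\tau^2\ge\zeta^2$, use $(K,h(\epsilon))$.

If $\tau^2\le\zeta\rho^2$, use $(C_w,0)$. The series for $\phi$ gives $C_w\ge(1-\zeta)\phi(\rho)\ge(1-\zeta)K$.

There remains the case $\zeta\rho^2<\tau^2<\zeta^2$. Let $m=\lfloor\zeta^2/\tau^2\rfloor$, so that
\[
\zeta^2/2\le m\tau^2\le\zeta^2,\qquad\rho^2\le m\rho^2\le\zeta.
\]
Write bits as signs. Bob repeats a uniform sign $X$ in all $m$ slots. Alice rounds $m^{-1/2}\sum_iY_i$, at random and without bias, to a neighboring point $V$ of $\zeta\mathbb Z$. Given $X$, the integer $V/\zeta$ has variance at most $2/\zeta^2$. Its entropy is therefore bounded by a constant $H_\zeta$, and
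\[
r\le H_\zeta/m\le2H_\zeta\tau^2/\zeta^2.
\]

To bound $k$, condition on $Z^m=z$. Apply Hoeffding's lemma successively to the rounding, to the $Y_i$ given $X$, and to $\E[V|X]=\rho\sqrt m\,X$. It shows that $V$ is sub-Gaussian with variance proxy $\zeta^2/4+1+m\rho^2\le1+2\zeta$. The variational formula for relative entropy, applied to linear functions of $V$, then gives
\[
D(P_{V|X=x}\|P_{V|Z^m=z})\ge\frac{m\rho^2(x-\E[X|Z^m=z])^2}{2(1+2\zeta)}.
\]
Since $x^2/2\le\phi(x)\le x^2$,
\[
\E\big[\E[X|Z^m]^2\big]\le2I(X;Z^m)\le2m\phi(\tau)\le2\zeta^2.
\]
Averaging, we find $k\ge\rho^2(1-2\zeta^2)/(2(1+2\zeta))$. Finally, $K\le\phi(\rho)\le\rho^2/(2(1-\zeta))$, so $k\ge(1-5\zeta)K$.\hfill$\Box$

\section{The Estimates for $G$}\label{app:G}

\subsection{Proof of Proposition \ref{prop:G}(a)}

Let $\omega(x)=\artanh(x)/x=\int_0^1(1-x^2t^2)^{-1}dt$. This function is increasing on $(0,1)$ and at least $1$. Hence
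\begin{equation}\label{eq:Klow}
K=\int_{\rho\tau}^\rho\artanh x\,dx\ge\tfrac12\rho^2(1-\tau^2)\,\omega(\rho\tau)\ge\delta\rho^2\omega(\rho\tau).
\end{equation}
By hypothesis $K\le\epsilon\tau^2/18$. Since $2\epsilon\le1-\rho^2$, we get $\rho^2(1-\tau^2)\le\tau^2(1-\rho^2)/18$. In particular $\rho<\tau$, that is, $\delta<\epsilon$.

Put $\theta=\rho/\tau=1-2\beta$. The same inequality gives
\[
1-\theta^2\ge\tfrac{17}{18}(1-\rho^2),\qquad1-\rho^2\tau^2\le\tfrac{19}{18}(1-\rho^2).
\]
Thus $1-\theta^2t^2\ge\frac{17}{19}(1-\rho^2\tau^2t^2)$ for $t\in[0,1]$, and $\omega(\theta)\le\frac{19}{17}\omega(\rho\tau)$. By (\ref{eq:Klow}),
\begin{equation}\label{eq:eta}
8\delta\theta\artanh\theta\le9K/\tau^2=\epsilon\eta.
\end{equation}

Let $\lambda=1/(1-\eta)$, $f_0=\bar\beta+\beta e^u$ and $f_1=\beta+\bar\beta e^u$. Define
\[
F(u)=\ln(\bar\epsilon+\epsilon e^u)=\ln(\bar\delta f_0+\delta f_1),\qquad\Phi(u)=\bar\delta\ln f_0+\delta\ln f_1,\qquad\Theta(u)=\lambda F(u/\lambda).
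\]
We claim that $\Phi\ge\Theta$ on $\mathbb R$. This is a two-point inequality of reverse hypercontractive type (compare \cite{lo}).

The claim implies the proposition. Given $\nu\in(0,1)$, choose $u$ with $\Phi'(u)=\nu$. Tilt each conditional law of $N$ given $N'$ under $\pi^0$ by $e^{uN}$. The resulting law is feasible for $\Gamma(\nu)$, so
\[
\Gamma(\nu)\le u\nu-\Phi(u)\le\lambda\big[\nu u/\lambda-F(u/\lambda)\big]\le\lambda\,d(\nu\|\epsilon).
\]
The endpoints $\nu=0,1$ follow by letting $u\to\mp\infty$.

\emph{The case $u\le0$.} Put $s=\tanh(|u|/2)$ and $v=\ln(f_0/f_1)=2\artanh(\theta s)$. Then
\[
F(u)-\Phi(u)=\ln(\bar\delta+\delta e^{-v})+\delta v\le\delta(e^{-v}-1+v)\le\delta v\tanh\frac v2\le2\delta\theta s^2\artanh\theta\le\frac{\epsilon\eta s^2}4.
\]
The second inequality is equivalent to $v\le\sinh v$. The third uses the convexity of $\artanh$ on $[0,1)$, and the fourth is (\ref{eq:eta}).

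Now put $w=u/\lambda$. Convexity gives $F(\lambda w)\ge F(w)+(\lambda-1)wF'(w)$, and hence
\[
F(u)-\Theta(u)\ge(\lambda-1)[wF'(w)-F(w)]=(\lambda-1)\,d(F'(w)\|\epsilon).
\]
Moreover,
\[
\epsilon-F'(w)=\frac{\epsilon\bar\epsilon(1-e^w)}{\bar\epsilon+\epsilon e^w}\ge\epsilon\tanh\frac{|w|}2\ge\frac{\epsilon s}\lambda.
\]
By (\ref{eq:d}), $F(u)-\Theta(u)\ge\eta(1-\eta)\epsilon s^2/2\ge\epsilon\eta s^2/4$. Therefore $\Phi(u)\ge\Theta(u)$.

\emph{The case $u\ge0$.} Let $\gamma=\beta\bar\beta$, $a_1=\epsilon-\gamma$ and $a_2=\bar\epsilon-\gamma$. Then $0<a_1<a_2$ and $a_1a_2-\gamma^2=\theta^2\delta\bar\delta$. Direct differentiation gives
\[
\xi(u):=\ln\frac{\Phi'(u)}{1-\Phi'(u)}-\ln\frac{\Theta'(u)}{1-\Theta'(u)}=\eta u+L+\ln\frac{a_1+\gamma e^u}{\gamma+a_2e^u}.
\]
Thus $\xi(0)=0$, and for $u\ge0$,
\[
\xi'(u)=\eta-\frac{a_1a_2-\gamma^2}{a_1a_2+\gamma^2+\gamma(a_1e^{-u}+a_2e^u)}\ge\eta-\frac{\theta^2\delta\bar\delta}{\epsilon\bar\epsilon}\ge0,
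\]
where the last step uses (\ref{eq:eta}). So $\Phi'\ge\Theta'$ on $[0,\infty)$. Since $\Phi(0)=\Theta(0)=0$, the claim follows.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:G}(b)}

Under $\pi^0$, the probabilities of $N'=1$ given $N=0$ and given $N=1$ are
\[
p_0=\delta\beta/\bar\epsilon,\qquad p_1=\delta\bar\beta/\epsilon.
\]
For small $\epsilon$ we have $p_0\le\delta\le p_1\le\delta/\epsilon\le1/2$ and $\beta\ge\epsilon/2$. By the chain rule,
\begin{equation}\label{eq:Gchain}
G(\nu)\le\bar\nu\,d(q_0\|p_0)+\nu\,d(q_1\|p_1)\qquad\text{whenever }q_0,q_1\in[0,1]\text{ and }\bar\nu q_0+\nu q_1=\delta.
\end{equation}
Let $\chi=L^{-1/4}$.

On the event $\nu\ge\chi\epsilon$ we have $\nu\ge\delta$, so we may take $q_0=p_0$ and $q_1=(\delta-\bar\nu p_0)/\nu$. Then $q_1-p_1=(\epsilon-\nu)(p_1-p_0)/\nu$. Using both bounds in (\ref{eq:d}),
\[
G(\nu)\le\frac{2\delta}\epsilon\cdot\frac{(\nu-\epsilon)^2}\nu\le\min\Big\{\frac{4\delta}{\chi\epsilon}\,d(\nu\|\epsilon),\ \frac{2\delta}\epsilon\Big(\nu+\frac\epsilon\chi\Big)\Big\}.
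\]
The contribution of this event to $\E\,G(\nu)$ is therefore at most
\[
\frac{4\delta}\chi\min\{r/\epsilon,1\}\le\frac{8\delta}\chi(1-e^{-r/\epsilon})=o(K)(1-e^{-r/\epsilon}),
\]
by (\ref{eq:Kasym}).

On the event $\nu<\chi\epsilon$, take $q_0=q_1=\delta$ in (\ref{eq:Gchain}). Then
\[
G(\nu)\le\delta\ln\frac\delta{p_0}+\epsilon\ln\frac1{1-p_1}\le\delta\ln\frac1\beta+2\delta\le(1+o(1))K.
\]

It remains to bound $f=\Pr(\nu<\chi\epsilon)$, which is less than $1$ and may be assumed positive. The probability measure with density $\nu/\epsilon$ gives this event mass at most $\chi f$. Also $d(\nu\|\epsilon)\ge\nu\ln(\nu/\epsilon)+\epsilon-\nu$. By data processing,
\[
\frac r\epsilon\ge\E\Big[\frac\nu\epsilon\ln\frac\nu\epsilon\Big]\ge d(\chi f\|f)\ge(1-2\chi+\chi\ln\chi)\ln\frac1{1-f}.
\]
The last step uses $(1-x)\ln(1-x)\ge-x$ and $f\le\ln\frac1{1-f}$. Since $1-e^{-x}$ is concave and vanishes at zero, $f\le(1+o(1))(1-e^{-r/\epsilon})$. Adding the two contributions completes the proof.\hfill$\Box$

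\end{document}
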